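# An Approximation Scheme with Optimal Average Sensitivity for Euclidean $k$-Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean $(k,\ell)$-clustering, which includes $k$-median and $k$-means, asks for $k$ centers that serve $n$ points of $\mathbb R^d$ at minimum cost. We study how many centers of a near-optimal solution have to change when an input point is deleted. For fixed $d,\ell,\epsilon,\delta$, we give an algorithm that returns a $(1+\epsilon)$-approximation with probability at least $1-\delta$. In expectation, deleting any given point changes $O(1)$ of its centers, and deleting a random point changes $O(k/n)$. Both bounds are optimal for $k\ge2$ and $\delta\le1/4$, and neither depends on the aspect ratio. As a consequence, we obtain the optimal number $O(k\log(n/k))$ of expected center changes for $n\ge 2k$ points arriving in random order. We also show that the dimension must be restricted. For a small constant $\epsilon$, success probability $3/4$, and sufficiently large $d$, $k$ and $n/k$, every algorithm has an input on which a random deletion changes $\Omega(\min\{k,2^{\Omega(d)}\}\cdot k/n)$ centers in expectation.

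## 1 Introduction

Let $X$ be a multiset of $n$ points in $\mathbb R^d$ and let $\ell\ge1$. In *Euclidean $(k,\ell)$-clustering*, we look for a set $S\subset\mathbb R^d$ of at most $k$ centers minimizing
$$\mathrm{cost}(S)=\sum_{x\in X}\mathrm{dist}(x,S)^\ell .$$
Data sets are rarely complete, and each center may stand for a decision that is expensive to revise. Hence a missing point should affect few centers.

Following Varma and Yoshida [22], we define the *average sensitivity* of a randomized algorithm $A$ on $X$ as
$$\frac1n\sum_{x\in X}d_{\rm EM}\big(A(X),A(X-x)\big).$$
Here the earth mover's distance $d_{\rm EM}$ is the minimum of $\mathbb E|S\triangle S'|$ over couplings $(S,S')$ of the two outputs.

Yoshida and Ito [23] studied the same quantity with total variation distance in place of $d_{\rm EM}$. They proved a bound of $O(k/n)$ for $D^\ell$-sampling, whose approximation ratio is $O(\log k)$, and a lower bound of $\Omega(k/n)$ for every finite ratio. For ratio $1+\epsilon$, their coreset construction gives $\tilde O(k^2/n)$ when the other parameters are fixed.

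Total variation records only whether the output changes. Counting the changed centers costs another factor of $k$, which gives $O(k^2/n)$ and $\tilde O(k^3/n)$, respectively. The same factor enters their online algorithms. This leaves open whether near-optimal clustering can attain the lower bound of $k/n$ changed centers.

### 1.1 Our results

We show that it can in every fixed dimension.

**Theorem 1.1.** *For any $d$, $\ell\ge 1$ and $\epsilon,\delta\in(0,1)$, there are a constant $C=C(d,\ell,\epsilon,\delta)$ and an algorithm $A$ that outputs at most $k$ centers and satisfies the following for all $X$ and $k$.*

1. *$A(X)$ is a $(1+\epsilon)$-approximation with probability at least $1-\delta$.*
2. *$\mathbb E|A(X)\triangle A(X-x)|\le C$ for every $x\in X$.*
3. *$\sum_{x\in X}\mathbb E|A(X)\triangle A(X-x)|\le Ck$. In particular, the average sensitivity is at most $Ck/n$.*

*The two runs in items 2 and 3 use the same random numbers.*

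For fixed parameters, $A$ takes expected time polynomial in the input length, with elementary operations on reals at unit cost. The constant $C$ is very large, and we have not tried to optimize it.

Since the coupling is just a shared seed, rerunning $A$ after each update gives an online algorithm. It changes $O(1)$ centers in expectation per update on any fixed sequence of insertions and deletions. On $n\ge2k$ insertions in random order, it changes $O(k\log(n/k))$ centers in total (Section 5). Proposition A.1 gives matching lower bounds.

In high dimension, the extra factor of $k$ cannot be avoided.

**Theorem 1.2.** *For every $\ell\ge1$ there are constants $\epsilon_0,c,C_0>0$ such that the following holds for $d,k\ge C_0$ and $n\ge C_0k$. Suppose an algorithm returns a $(1+\epsilon_0)$-approximation with probability at least $3/4$ on every input. Then on some $n$-point input in $\mathbb R^d$ its average sensitivity is at least*
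$$c\cdot\min\{k,2^{cd}\}\cdot\frac kn .$$

Thus the constant in Theorem 1.1 must be at least exponential in $d$. For $d\ge c^{-1}\log_2 k$, the average sensitivity is $\Omega(k^2/n)$, regardless of running time.

### 1.2 Technical overview

The algorithm has three stages.

1. We select $k$ *seeds* that form a constant-factor approximation. Each point is scored using its distance to earlier points in a random order, and the seeds are the points with the highest perturbed scores. Scores do not depend on which points are selected, so changes do not cascade.
2. We partition space into *pieces* containing $O(1)$ seeds each. We open a small fraction of the seeds, after which the pieces can be solved separately.
3. Each piece offers a constant-size menu of local solutions, and a knapsack problem distributes the remaining centers. All item sizes are bounded, so the exact optimum of this knapsack problem is stable.

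One obstacle is that an optimal solution may put arbitrarily many centers into a piece with few seeds, because a piece can span arbitrarily many scales. We use the perturbation in the first stage to show that little is lost by ignoring these centers. This is what removes the logarithmic factors.

### 1.3 Related work

**Consistent and dynamic clustering.** Lattanzi and Vassilvitskii [19] introduced consistent clustering. For insertions in arbitrary order, $k$ times polylogarithmically many changes suffice for a constant ratio [13] and for ratio $1+\epsilon$ [6]. With deletions, constant ratios are achievable with polylogarithmic recourse [3, 4, 12]. These algorithms use the update history, so their guarantees do not bound sensitivity. The output distribution of our algorithm depends only on the current input. We make no claim about update time.

**Approximation schemes.** Static schemes in fixed dimension include [2, 7, 8, 9, 15]. We borrow random dissections from [2] and random bands of scales from [15]. Forcing a few centers of a rough solution into the optimum, and deleting others to make room, comes from [7, 9]. Our scores are related to the ball values of Mettu and Plaxton [20], and our perturbation is a variant of priority sampling [10]. Lemma 4.3 is an elementary proximity argument in the spirit of [11].

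**Sensitivity lower bounds.** Fleming and Yoshida [14] proved polynomial lower bounds on worst-case sensitivity for constraint satisfaction. Yoshida and Zhang [24] obtained linear ones from locally testable codes, and also treated maximum coverage. Theorem 1.2 uses codes as well. It combines edge isoperimetry with the clustering of near-codewords of expander codes, a property used in [1].

### 1.4 Notation

Copies of a point are distinct elements of $X$. Each element carries its own random numbers, and all other random numbers are global. A superscript $x$ refers to the run on $X-x$. We write $\mathrm{opt}_j$ for the optimal cost with $j$ centers and $\mathrm{opt}=\mathrm{opt}_k$. Constants in $O(\cdot)$ depend only on $d$ and $\ell$. Constants in $O^*(\cdot)$ may also depend on the parameters of the algorithm, which will be functions of $d,\ell,\epsilon,\delta$.

## 2 Stable seeding

This section constructs the seeds. The construction has a parameter $\gamma\in(0,1/9)$.

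**Theorem 2.1.** *The seed set $L\subseteq X$ defined below satisfies $\mathbb E|L\triangle L^x|=O(1)$ for every $x$, and $\sum_x\mathbb E|L\triangle L^x|=O^*(k)$.*

### 2.1 Scores

Here and in Appendix B, $\|\cdot\|$ is the maximum norm, $B(z,r)$ is a closed ball in that norm, and cubes are half-open dyadic cubes. We write $jQ$ for the concentric dilate of $Q$ by a factor $j$.

Order $X$ by independent uniform labels. The *parent* of $z$ is a nearest earlier element, and $s(z)$ is its distance from $z$. For the first element, $s(z)=\infty$. Put
$$b(z)=s(z)^\ell\,|X\cap B(z,s(z)/2)|.$$

Let $\tau_0=2^\ell26^d$ and draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. For a cube $Q$ of side $r$, write $m=|X\cap Q|$ and $M=|X\cap13Q|$. We call $Q$ *eligible* if $m\ge1$ and $M\le\tau m$. Its *window* $W_Q$ consists of the elements of $13Q$ up to and including the first element of $Q$. An eligible cube gives a *vote* of value $mr^\ell$ to every $z\in W_Q\cap3Q$ with
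$$r/|W_Q|\le s(z)<4r .$$

The *score* $p(z)$ is the maximum of $b(z)$ and the votes for $z$. Exactly one element at each occupied position has positive score. We set $p^x(x)=0$.

The votes ensure that the following holds for every order.

**Lemma 2.2.** *For a nonempty finite $S\subset \mathbb R^d$ and $Y\subseteq X$, we have $\sum_{x\in Y}\mathrm{dist}(x,S)^\ell=O(\sum_zp(z))$. Here $z$ ranges over the elements with $|z-x|<\mathrm{dist}(x,S)/(5d)$ for some $x\in Y$. In particular, $\mathrm{cost}(S)=O(\sum_{z\notin S}p(z))$.*

**Proof.** We first show that every cube $Q$ with $m\geq1$ has a *witness*, that is, an element $z$ within distance $O(r)$ with $p(z)\ge mr^\ell$.

If $Q$ is not eligible, one of the $26^d$ cubes of side $r/2$ in $13Q$ contains more than $2^\ell m$ elements. We move to that cube, which increases both $m$ and $mr^\ell$. This process reaches an eligible cube after a total displacement of $O(r)$. So we may assume that $Q$ is eligible.

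Follow parents from the first element of $Q$. If the first $|W_Q|$ steps were all shorter than $r/|W_Q|$, we would visit $|W_Q|+1$ elements of $W_Q\cap3Q$. Hence some $z\in W_Q\cap 3Q$ has $s(z)\ge r/|W_Q|$. If $s(z)<4r$, then $Q$ votes for $z$. Otherwise $Q\subseteq B(z,s(z)/2)$, and $b(z)\ge mr^\ell$.

Now assign each $x\in Y$ with $\mathrm{dist}(x,S)>0$ to a cube containing it whose side is, up to a factor of two, a small constant times $\mathrm{dist}(x,S)$. The witness $z$ of this cube lies in the stated range, and $r=\Theta(\mathrm{dist}(z,S))$. So each $z$ is the witness of $O(1)$ assigned cubes. Summing $mr^\ell$ over these cubes proves the lemma. ∎

To measure changes in scores, put $D_0(u,v)=\min\{1,|\ln(u/v)|\}$. It is $0$ if $u=v$, and it is $1$ if $u\ne v$ and one of them is $0$ or $\infty$. For $t>0$, put
$$D_t(u,v)=D_0(u,v)\min\Big\{1,\frac{\max\{u,v\}}t\Big\},\qquad \varphi(t)=\min_{j\ge1}\Big(j+\frac{\mathrm{opt}_j}t\Big).$$
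Let $\varphi(0)=\lim_{t\to0}\varphi(t)$, which is the number of distinct positions in $X$. We prove the next lemma in Appendix B.

**Lemma 2.3.** *The scores satisfy the following.*

- *(a) For $j\geq 1$, the sum of all but the $j$ largest scores has expectation $O(\mathrm{opt}_j)$.*
- *(b) For every $x$, $\ \mathbb E\sum_zD_0(p(z),p^x(z))=O(1)$.*
- *(c) For every $t\ge0$, $\ \mathbb E\sum_x\sum_zD_t(p(z),p^x(z))=O(\varphi(t))$.*

### 2.2 Selecting the seeds

Draw $\theta\in[0,1)$ uniformly. Round each finite positive score up to a value $\hat p(z)\in\{2^{i+\theta}:i\in\mathbb Z\}$, and leave $0$ and $\infty$ unchanged. With independent uniform $U_z\in(0,1)$, the *priority* of $z$ is
$$\hat p(z)\max\{1,\gamma/U_z\}.$$
The set $L$ consists of the $k$ elements of highest positive priority, or all elements of positive priority if there are fewer. Ties are always broken by the random order.

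**Proof of Theorem 2.1.** We may assume $n\ge2$. Call $z$ *changed* if $\hat p(z)\ne\hat p^x(z)$. Over the choice of $\theta$, this has probability $O(D_0(p(z),p^x(z)))$. The unchanged elements of $L$ and of $L^x$ are prefixes of the same list. Hence $|L\triangle L^x|$ is at most twice the number of changed elements in $L\cup L^x$, and Lemma 2.3(b) gives the first claim.

For the second claim, condition on everything except the variables $U_z$. Lemma 2.2 with $S=\{z:p(z)\ge t\}$ gives
$$\varphi(t)=O\Big(\sum_z\min\{1,p(z)/t\}\Big).$$
So the expected number of priorities that are at least $t$ is $\Omega(\gamma\varphi(t))$. The same argument applies to $X-x$, whose function $\varphi$ is smaller by at most one.

Let $C'=O(1/\gamma)$ be large. Let $I\ge0$ be the least integer with $2^IC'k\ge\varphi(0)$. Choose $t_i$ with $\varphi(t_i)=2^iC'k$ for $0\le i<I$, and let $t_I=0$.

Suppose that $z$ is selected and has priority in $[t_i,t_{i-1})$, where $i\geq 1$. Then fewer than $k$ other elements have priority at least $t_{i-1}$. This event is independent of $U_z$, and has probability at most $e^{-2^i}$ by the Chernoff bound. Therefore
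$$\Pr[z\in L\cup L^x]=O\Big(\sum_{i=0}^Ie^{-2^i}\min\Big\{1,\frac{\max\{p(z),p^x(z)\}}{t_i}\Big\}\Big),$$
where the minimum is read as $1$ for $t_I=0$. This bound does not depend on $\theta$. By Lemma 2.3(c),
$$\sum_x\mathbb E|L\triangle L^x|=O\Big(\sum_ie^{-2^i}\varphi(t_i)\Big)=O^*(k).\qquad∎$$

Sort the rounded scores as $\infty=\hat p_1\ge\hat p_2\ge\cdots$, and let $\mathrm{tail}_j=\sum_{i>j}\hat p_i$. When $\mathrm{opt}>0$, Lemma 2.3(a) lets us fix a number $\Gamma$ with
$$\mathrm{opt}\le\Gamma=O(\mathrm{opt}/\gamma),\qquad \Pr[\mathrm{tail}_k>\Gamma/2]\le\gamma .$$

**Lemma 2.4.** *Fix rounded scores with $\mathrm{tail}_k\le\Gamma/2$. There are $G\subseteq X$ and $t>0$ such that $\sum_{z\notin G}\hat p(z)\le\Gamma$ and*
$$(k-j)\,t\le\mathrm{tail}_j+2\Gamma\quad\text{for all }j\ge1.\tag{1}$$
*Moreover, let $T$ be the set of elements of priority greater than $t$. With probability at least $1-4\gamma$, we have $G\cup T\subseteq L$, and hence $\mathrm{cost}(L)=O(\Gamma)$.*

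**Proof.** Let $g\ge1$ be the least index with $\mathrm{tail}_g\le\Gamma$. Let $G$ consist of the top $g$ elements, and put $u=k-g+1$. Then $u\hat p_g\ge\mathrm{tail}_{g-1}-\mathrm{tail}_k>\Gamma/2$. Set
$$t=\min\{\hat p_g,\,2\Gamma/u\}>\Gamma/(2u).$$
Inequality (1) follows from $(g-j)t\le\mathrm{tail}_j$ and $(k-g)t\le2\Gamma$.

Fewer than $u/2$ elements outside $G$ have $\hat p(z)>t$. Every other $z\notin G$ belongs to $T$ with probability $\gamma\hat p(z)/t$, and these probabilities sum to at most $2\gamma u$. By Markov's inequality, $|T\setminus G|<u$ with probability at least $1-4\gamma$. In that case $G\cup T$ has at most $k$ elements, and they outrank all the others. The cost bound follows from Lemma 2.2. ∎

## 3 Decomposition into pieces

We now fix $L$ and split the problem into local problems. The parameters are integers $K\ge2^{d+1}$ and $\Lambda\ge1$. Distances are Euclidean, and all random choices are independent of $L$.

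### 3.1 Pieces and anchors

Take a random dyadic grid. Shift the unit grid uniformly, and obtain finer levels by bisection. Obtain each coarser level by choosing uniformly among the $2^d$ ways of grouping the previous level. Every level is then uniformly shifted, and almost surely every bounded set lies in one cube.

Choose a uniform residue modulo $\Lambda$. The levels with this residue are the *cut levels*.

For $s>0$ and $\beta\in(0,1]$, let $\mathcal B(y,s,\beta)$ be the event that some cut level of side at least $\beta s$ has a grid hyperplane within distance $s$ of $y$. A level of side $r$ contributes probability at most $\Lambda^{-1}\min\{1,2ds/r\}$, so
$$\Pr[\mathcal B(y,s,\beta)]=O(\log(2/\beta)/\Lambda).\tag{2}$$

A cube $Q$ at a cut level is *cut* if $|L\cap Q|\ge K$ and $L\cap Q$ is not contained in one cube of the next finer cut level. We also regard $\mathbb R^d$ as cut. The *children* of $Q$ are the maximal cut cubes strictly inside it. The *piece* $P$ of $Q$ is $Q$ minus its children. The pieces partition $\mathbb R^d$. The set $Z_P$ of *homes* consists of $L\cap P$ and the midpoints of the children.

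Take a second random order of the elements. A seed $c$ is an *anchor* if one of the following holds.

- (i) It is the first seed, in the second order, of a minimal grid cube containing at least $K/2^d$ seeds.
- (ii) We have $|L|\ge K$, and $\mathcal B(c,\rho(c),1/(2\sqrt d))$ occurs. Here $\rho(c)$ is the radius of the smallest closed ball around $c$ containing $K$ seeds.

Let $R$ be the set of anchors. By (2), every seed $c$ satisfies
$$\Pr[c\in R]=O(1/K+1/\Lambda).\tag{3}$$
The *description* of a piece $P$ consists of its cube, its children, $L\cap P$ and $R\cap P$.

**Lemma 3.1.** *There are at most $k$ pieces, and each has between $1$ and $V=(K+1)2^{\Lambda d}$ homes. Inserting or deleting a seed changes $O(K)$ anchors and $O(K)$ descriptions.*

**Proof.** The seed sets of the bounded cut cubes are distinct, have size at least two, and form a laminar family. So there are at most $|L|-1$ of them.

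Such a cube has $2^{\Lambda d}$ subcubes at the next cut level. A subcube with fewer than $K$ seeds contains no child. Any other subcube contains exactly one child, and this child contains all its seeds. The same dichotomy holds for $\mathbb R^d$. This bounds the number of homes.

Inserting a seed $c$ preserves all cut cubes. A newly cut cube contains $c$ and is of one of two kinds.

- It had exactly $K-1$ seeds. Only the smallest cut-level cube around $c$ with this property can become cut.
- It had at least $K$ seeds, all in one subcube that does not contain $c$. It is then the smallest cut-level cube containing $c$ and another seed.

So there are at most two new cut cubes, and each splits one piece in two.

Rule (i) is affected only in the minimal cubes containing $c$ before and after the insertion. Rule (ii) is affected only for $c$ and for old seeds $c'$ with $|c-c'|<\rho(c')$, where $\rho=\infty$ if $|L|<K$. Cover space by $O(1)$ cones of angular diameter at most $\pi/3$ with apex $c$. If $c'$ is the $j$-th nearest old seed in its cone, then $j$ old seeds lie within $|c-c'|$ of $c'$. So each cone contains fewer than $K$ affected seeds. ∎

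### 3.2 Local costs

For $x\in X\cap P$, let
$$\lambda(x)=\mathrm{dist}(x,Z_P),\qquad h(x)=\mathrm{dist}(x,\mathbb R^d\setminus P).$$
We call $x$ *kept* if $\lambda(x)\le2h(x)$, and *discarded* otherwise.

**Lemma 3.2.** *There is a constant $C_1=O(1)$ such that the following hold.*

- *(a) If $x$ is kept, then $\lambda(x)\le2\,\mathrm{dist}(x,L)$, $\ \mathrm{dist}(x,L)\le4\sqrt d\,h(x)$, and $\mathrm{dist}(x,R)\le C_1h(x)$.*
- *(b) If $x$ is discarded, then $\mathrm{dist}(x,R)=O(\mathrm{dist}(x,L))$, and $\mathcal B(x,\mathrm{dist}(x,L),1/(2\sqrt d))$ occurs.*

**Proof.** Let $y$ lie on the boundary of a cut cube of side $r$. Let $c$ be a nearest seed to $y$, at distance $s$. Then $s\le\sqrt d\,r$ and $\rho(c)\le2\sqrt d\,r$.

If $s\le\rho(c)$, then $c$ is an anchor by (ii). Otherwise, cover the ball of radius $\rho(c)$ around $c$ by $2^d$ grid cubes of side at most $4\rho(c)$. One of them contains an anchor by (i). In both cases $\mathrm{dist}(y,R)=O(s)$. Taking $y$ to be a boundary point of $P$ nearest to $x$ gives
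$$\mathrm{dist}(x,R)=O(h(x)+\mathrm{dist}(x,L)).\tag{4}$$

The seed nearest to $x$ is either a home or lies outside $P$. Hence $\min\{\lambda(x),h(x)\}\le\mathrm{dist}(x,L)$. We also have $\mathrm{dist}(x,L)\le2\sqrt d\,\lambda(x)$, since each child contains a seed and its midpoint is at least half its side away from $x$. Together with (4), these inequalities prove (a).

If $x$ is discarded, then $\mathrm{dist}(x,L)>0$ and $h(x)\le\mathrm{dist}(x,L)$. So (4) gives the first part of (b). Let $r$ be the side of the cut cube whose boundary realizes $h(x)$. If it is the cube of $P$, then $\mathrm{dist}(x,L)\le\sqrt d\,r$. If it is a child, then $2h(x)<\lambda(x)\le h(x)+\sqrt d\,r/2$, and thus $\mathrm{dist}(x,L)\le2\sqrt d\,r$. In both cases the stated event occurs. ∎

For a kept $x\in P$, define
$$f(x)=\min\Big\{\mathrm{dist}(x,R\cap P),\ \ C_1h(x),\ \min_{Q'\text{ child}}\big(\mathrm{dist}(x,Q')+\mathrm{diam}\,Q'\big)\Big\}.$$
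This value depends only on $x$ and the description of $P$. Every child contains an anchor by (i), so $f(x)\ge\mathrm{dist}(x,R)$. Put
$$F_P(S)=\sum_{x\in P\text{ kept}}\min\{f(x),\mathrm{dist}(x,S)\}^\ell,\qquad F_0=\sum_{x\text{ discarded}}\mathrm{dist}(x,R)^\ell .$$
For any sets $S_P$, we then have
$$\mathrm{cost}\Big(R\cup\bigcup_PS_P\Big)\le F_0+\sum_PF_P(S_P).\tag{5}$$

**Lemma 3.3.** *Let $0<\alpha\le\min\{1/4,1/C_1\}$. There is a random set $S^*$ of size $k-|R|$ such that $F^*=F_0+\sum_PF_P(S^*\cap P)$ is always $O(\mathrm{opt}+\mathrm{cost}(L))$. Moreover, $F^*\le(1+O(\alpha))\,\mathrm{opt}+\mathrm{Err}$, where $\mathrm{Err}\ge0$ and*
$$\mathbb E[\mathrm{Err}]=O\Big(\frac1K+\frac{\log(2/\alpha)}\Lambda\Big)(\mathrm{opt}+\mathrm{cost}(L)).$$

**Proof.** Let $\mathcal O$ be an optimal solution, padded to exactly $k$ points. Group its points by their nearest seed. In the group of a seed $c$, call a point nearest to $c$ the *leader*, and call the others *spares*. Since $|L|\le k$, there are at least as many spares as seeds with empty groups.

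For each anchor with a nonempty group, delete its leader. Then delete a uniformly random set of spares, one for each remaining anchor. Let $S^*$ be what is left.

Each $o\in\mathcal O$ is deleted with probability bounded as in (3). Either the nearest seed of $o$ or the leader of its group lies in $S^*\cup R$. Hence $\mathrm{dist}(o,S^*\cup R)\le2\,\mathrm{dist}(o,L)$.

Let $o(x)$ be the center of $x$ in $\mathcal O$, and let $\Delta(x)=|x-o(x)|+\mathrm{dist}(x,L)$. Some point of $S^*\cup R$ lies within $3\Delta(x)$ of $x$. If that point is outside the piece of $x$, then $h(x)\le3\Delta(x)$. By this and Lemma 3.2(b), every $x$ contributes $O(\Delta(x)^\ell)$ to $F^*$. This proves the first claim.

Call $x$ *good* if it is kept, $o(x)\in S^*$, and either $x=o(x)$ or $\mathcal B(x,|x-o(x)|,\alpha)$ fails. Let $x\in P$ be good. If $o(x)\notin P$, then the cube of $P$ or one of its children separates $x$ from $o(x)$, and this cube has side less than $\alpha|x-o(x)|$. In the first case, $f(x)\le C_1\alpha|x-o(x)|$. In the second, $f(x)\le(1+\sqrt d\,\alpha)|x-o(x)|$.

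So a good point contributes at most $(1+O(\alpha))|x-o(x)|^\ell$. Let $\mathrm{Err}$ be the contribution of the other points. Its expectation is bounded by (2), (3) and Lemma 3.2(b). ∎

## 4 Approximation scheme

This section completes the algorithm and proves Theorem 1.1. We use one more parameter $\eta\in(0,1/2)$.

An *annulus* is a set of the form $\{x:r<|x-y|\le r'\}$. Annuli have VC dimension $O(1)$. By the net theorem of Haussler and Welzl [17], there is $q=O(\eta^{-1}\log\eta^{-1})$ with the following property. With probability at least $1-\eta$, a sample of $q$ independent points from a distribution meets every annulus of measure greater than $\eta$.

### 4.1 Algorithm

Compute the seeds, pieces and anchors. For each piece $P$, let $\Phi_P=\sum_{x\in P\text{ kept}}\lambda(x)^\ell$ and do the following.

1. If $\Phi_P>0$, draw $q$ kept points of $P$ with probabilities $\lambda(x)^\ell/\Phi_P$. The $i$-th sample is the minimizer of $E_{x,i}/\lambda(x)^\ell$, where the $E_{x,i}$ are independent standard exponential variables. Let $Y_P$ consist of $Z_P$ and the samples.
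2. Form a candidate set $\mathcal C_P$. It contains $Y_P$. For all distinct $y,y'\in Y_P$, it also contains the points of the lattice $y+(\alpha^2|y-y'|/\sqrt d)\,\mathbb Z^d$ within distance $2|y-y'|/\alpha$ of $y$. Thus $|\mathcal C_P|\le W$ for some $W=O^*(1)$.
3. Form the *menu* of $P$. It lists every $S\subseteq\mathcal C_P$ with $F_P(S)<\infty$. The *value* of $S$ is $F_P(S)$ rounded up to $\{0\}\cup\{(1+\alpha)^{i+\theta'}:i\in\mathbb Z\}$, where $\theta'\in[0,1)$ is a global uniform variable.

Finally, choose a set $S_P$ from each menu so as to minimize the total value subject to $\sum_P|S_P|\le k-|R|$. Break ties lexicographically, using fixed total orders on cubes and on finite sets. Output $R\cup\bigcup_PS_P$.

This knapsack problem is feasible. Indeed, the empty set is on every menu unless there is only one piece and $R=\emptyset$.

All steps take polynomial time. A cube can vote for $z$ only if $s(z)/4<r\le n\,s(z)$. The grid is needed only between the scale that separates distinct input points and the first scale at which one cube contains $X$. The knapsack problem is solved by dynamic programming.

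### 4.2 Approximation guarantee

Let $\mu_P$ be the largest sampling measure of an annulus that avoids $Y_P$, with $\mu_P=0$ if $\Phi_P=0$. Over the samples, $\mathbb E\mu_P\le2\eta$.

**Lemma 4.1.** *For every finite $S$ there is $S'\subseteq\mathcal C_P$ with $|S'|\le|S|$ and*
$$F_P(S')\le(1+O(\alpha))F_P(S)+O(\alpha)\Phi_P+O(\alpha^{-\ell})\min\{1,|S|\mu_P\}\,\Phi_P .$$

**Proof.** We move each $s\in S\setminus Y_P$ to a candidate. Let $y\in Y_P$ be nearest to $s$, at distance $r$.

Suppose that some $y'\in Y_P$ has $\alpha r\le|y-y'|\le r/\alpha$. Then there is a candidate within $\alpha r$ of $s$, and we move $s$ there. The distance from a kept point $x$ grows by at most $\alpha r\le\alpha(|x-s|+\lambda(x))$.

Otherwise, we move $s$ to $y$. There are three cases for $x$.

- If $|x-y|\le r/2$, its distance does not grow.
- If $|x-y|>r/(2\alpha)$, its distance grows by a factor of at most $1+4\alpha$.
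- Otherwise, $x$ lies in an annulus at distance at least $r/4$ from $Y_P$. Then $\lambda(x)\ge r/4$, and $|x-y|^\ell=O(\alpha^{-\ell})\lambda(x)^\ell$.

The annuli of the last case have total measure at most $\min\{1,|S|\mu_P\}$. Summing over $x$ proves the lemma. ∎

Let $j_P=|S^*\cap P|$. The next lemma controls the pieces in which $j_P$ is large.

**Lemma 4.2.** *Let $\mathrm{opt}>0$ and $\omega\ge1$. With probability at least $1-7\gamma$, we have $\mathrm{cost}(L)=O(\Gamma)$ and*
$$\sum_P\min\{1,2\eta j_P\}\,\Phi_P=O(\Gamma/\gamma)\big(\eta V\omega+e^{-\gamma(\omega-1)/2}\big).$$

**Proof.** With probability at least $1-5\gamma$, the hypothesis and all conclusions of Lemma 2.4 hold. Then $\sum_P\Phi_P=O(\mathrm{cost}(L))=O(\Gamma)$ by Lemma 3.2(a). Call $P$ *crowded* if $j_P>2V$. The other pieces contribute $O(\eta V\Gamma)$.

We first bound $J=\sum_{P\text{ crowded}}j_P$. In $S^*\cup R$, replace $S^*\cap P$ by $Z_P$ for every crowded $P$. The result has at most $k-J/2$ centers. By (5) and Lemma 3.3, its cost is at most $C_2\Gamma$ for a constant $C_2=O(1)$.

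Let $j_0\geq1$ be the least integer with $\mathrm{opt}_{j_0}\le C_2\Gamma$. This number is deterministic, and $J\le2(k-j_0)$. By Lemma 2.3(a), $\mathrm{tail}_{j_0}=O(\Gamma/\gamma)$ except with probability $\gamma$. Then (1) gives
$$Jt=O(\Gamma/\gamma).\tag{6}$$

Next we bound $\Phi_P$. List $X$ in a depth-first order of the random grid, so that every cube is an interval. A *gap* is a maximal interval that avoids $G\cup T$. A gap is *long* if its total rounded score exceeds $\omega t$.

Condition only on the grid and on rounded scores with $\mathrm{tail}_k\le\Gamma/2$. Each $z\notin G$ joins $T$ independently, with probability $\gamma\hat p(z)/t$ if $\hat p(z)\le t$ and with probability $1$ otherwise. If $z$ lies in a long gap, then on one side of $z$, the shortest adjacent interval of total rounded score at least $(\omega-1)t/2$ avoids $G\cup T$. This has probability at most $2e^{-\gamma(\omega-1)/2}$. So, except with probability $\gamma$, the total rounded score in long gaps is at most
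$$(2\Gamma/\gamma)\,e^{-\gamma(\omega-1)/2}.\tag{7}$$

Apply Lemma 2.2 to $L$ and the kept points of $P$. By Lemma 3.2(a), all the elements $z$ in that lemma lie in $P$. Hence $\Phi_P=O(\sum_{z\in (X\cap P)\setminus L}\hat p(z))$. These elements form at most $V+1$ intervals, each contained in a gap. Thus
$$\Phi_P=O(V\omega t+\Psi_P),$$
where $\Psi_P$ is the total rounded score of the elements of $P$ in long gaps. The crowded pieces therefore contribute $O(\eta JV\omega t+\sum_P\Psi_P)$. Now apply (6) and (7). ∎

### 4.3 Sensitivity

**Lemma 4.3.** *Consider two feasible knapsack instances as above, with budgets $b$ and $b'$. Suppose that $u$ menus occur in only one of them. Then the chosen sets differ on $O(W^3+uW+|b-b'|)$ of the common menus.*

**Proof.** For each common menu on which the choices differ, let $e_P=|S'_P|-|S_P|\in[-W,W]$. No nonempty subfamily of these numbers sums to zero. Otherwise we could exchange the choices on this subfamily. Both solutions would stay feasible, and one would improve in value or in the lexicographic order.

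In particular, no $e_P$ is zero. Suppose there were $W^2$ positive terms and $W^2$ negative terms. Then some values $v>0$ and $-v'<0$ would each occur at least $W$ times, and $v'$ copies of $v$ would cancel $v$ copies of $-v'$. So, by symmetry, we may assume that there are fewer than $W^2$ negative terms.

Suppose that some $e_P$ is positive. The second solution could afford $S_P$, so $S'_P$ is strictly preferred to $S_P$. Hence the first solution leaves fewer than $W$ units of its budget unused. It follows that $\sum_Pe_P\le|b-b'|+(u+1)W$. The number of positive terms exceeds this sum by at most $W^3$. ∎

**Proof of Theorem 1.1.** We begin with the approximation guarantee. If $\mathrm{opt}=0$, then $L$ contains every position of $X$ and all points are kept. The choice $S_P=(L\cap P)\setminus R$ has value zero, so the output has cost zero.

Now let $\mathrm{opt}>0$ and $\gamma=\delta/9$. Applying Lemma 4.1 to each $S^*\cap P$ gives a feasible knapsack solution. The samples are independent of $S^*$ given the seeds, pieces and anchors, and $\mathbb E\min\{1,j_P\mu_P\}\le\min\{1,2\eta j_P\}$. Apply Markov's inequality to $\sum_P\min\{1,j_P\mu_P\}\Phi_P$ and to $\mathrm{Err}$. By (5) and Lemmas 3.3 and 4.2, with probability at least $1-9\gamma$ the output costs at most
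$$\mathrm{opt}+O(\Gamma)\left(\alpha+\frac1{\gamma K}+\frac{\log(2/\alpha)}{\gamma\Lambda}+\frac{\eta V\omega+e^{-\gamma(\omega-1)/2}}{\gamma^2\alpha^\ell}\right).$$
Recall that $\Gamma=O(\mathrm{opt}/\gamma)$. Choose $\alpha$ small, then $K,\Lambda,\omega$ large, and finally $\eta$ small. This makes the bound at most $(1+\epsilon)\,\mathrm{opt}$, with parameters that depend only on $d,\ell,\epsilon,\delta$.

We turn to sensitivity, where the case $n=1$ is trivial. Transform $L$ into $L^x$ by first deleting and then inserting seeds. By Lemma 3.1, $O^*(|L\triangle L^x|)$ anchors and descriptions change. A piece that keeps its description and does not contain $x$ also keeps its menu. Lemma 4.3 now gives
$$|A(X)\triangle A(X-x)|=O^*(1+|L\triangle L^x|).\tag{8}$$
Item 2 follows from Theorem 2.1.

Let $\mathcal E_x$ be the event that removing $x$ changes the menu of its piece when all descriptions are held fixed. If $L=L^x$ and $\mathcal E_x$ fails, the two outputs coincide. So the term $1$ in (8) can be replaced by the indicator of $\mathcal E_x$.

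Condition on everything except $\theta'$, and fix a piece $P$. Removing $x$ can change $\mathcal C_P$ only if $x$ is one of the $q$ samples. Otherwise, consider a set $S$ on the menu. If $x$ contributes a fraction $v_x$ of $F_P(S)$, then the value of $S$ changes with probability $O(v_x/\alpha)$. Since $\sum_xv_x\le1$,
$$\sum_{x\in P}\Pr[\mathcal E_x]\le q+O(2^W/\alpha)=O^*(1).$$
There are at most $k$ pieces, so Theorem 2.1 gives item 3. ∎

## 5 Consistent and dynamic clustering

We now apply Theorem 1.1 to inputs that change over time.

**Theorem 5.1.** *Fix $d,\ell,\epsilon,\delta$. There is an online algorithm with the following guarantees on every sequence of insertions and deletions chosen independently of its randomness.*

1. *At each step, its solution is a $(1+\epsilon)$-approximation with probability at least $1-\delta$. The distribution of this solution depends only on the current input.*
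2. *Each update changes $O^*(1)$ centers in expectation.*
3. *If $n\ge2k$ points are inserted in uniformly random order, the expected total number of changes is $O^*(k\log(n/k))$.*

**Proof.** Draw the global random numbers once, and draw those of an element when it arrives. After each update, output the result of $A$ on the current input. The first two claims follow from Theorem 1.1.

In a random order, the $i$-th element is uniform among the first $i$. So step $i$ changes $O^*(\min\{1,k/i\})$ centers in expectation. Summing over $i$ gives the third claim. ∎

## A Lower bounds

We first record that the dependence on $k$ and $n$ in Theorems 1.1 and 5.1 is optimal. The bound on average sensitivity is essentially Theorem A.1 of [23].

**Proposition A.1.** *Let $k\ge2$ and $n\ge2k$. An algorithm that returns a $2$-approximation with probability at least $3/4$ has average sensitivity $\Omega(k/n)$ on some input on the line, and some deletion changes $\Omega(1)$ centers in expectation. An online algorithm with this guarantee at each step of every sequence makes $\Omega(k\log(n/k))$ expected changes on some randomly ordered input.*

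**Proof.** Let $X$ consist of between $k$ and $n$ distinct powers of $100n$, and let $v$ be its $k$-th largest point. Then $\mathrm{opt}\le nv^\ell$. A $2$-approximation has a center within $2nv$ of each of the $k$ largest points, and this uses all its centers.

Suppose that $|X|>k$ and that $x$ is among the $k-1$ largest points. A $2$-approximation for $X$ has a center within $x/50$ of $x$, and a $2$-approximation for $X-x$ has none. So the outputs differ with probability at least $1/2$ under any coupling. In a random order, the $i$-th point is among the current $k-1$ largest with probability $(k-1)/i$ for $i>k$. The claims follow. ∎

The rest of this appendix proves Theorem 1.2. Its notation is independent of the other sections, and its constants depend only on $\ell$.

### A.1 Codes

Let $\kappa=10^{-4}$. We use the standard expander codes [21]. There are constants $D\ge2$ and $c_0>0$ such that, for every large multiple $N$ of $1/\kappa$, some binary matrix $H$ with $N$ columns has the following properties.

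- It has at most $\kappa N$ rows, and at most $D$ ones in each row and column.
- The Hamming weights satisfy $|Hw|\ge|w|$ whenever $|w|\le c_0N$.

Since $H$ has rank at most $\kappa N$, every word is within distance $\kappa N$ of $\ker H$.

Let $\zeta=\min\{c_0/4,10^{-3}\}$. Call $w$ a *near-codeword* if $|Hw|\le\zeta N$. Two near-codewords are at distance either at most $2\zeta N$ or more than $c_0N$. So they fall into *classes* of diameter at most $2\zeta N$, and different classes are more than $c_0N$ apart.

Now take $T=gN$ variables in $g$ blocks, with the checks $H$ on each block. Say that $w\in\{0,1\}^T$ *fits* $y\in\{0,1\}^T$ if $w$ violates at most $\zeta T/100$ checks and differs from $y$ in at most $2\kappa T$ positions. Let $y^i$ be $y$ with bit $i$ flipped.

**Lemma A.2.** *For each $y$, let $w(y)$ be a random word that fits $y$ with probability at least $3/4$. Then, for uniform $y$ and $i$, the expected earth mover's Hamming distance between $w(y)$ and $w(y^i)$ is at least $0.3c_0N$.*

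**Proof.** Label a block of $w(y)$ by its class if it is a near-codeword within distance $0.01N$ of the same block of $y$. Otherwise label it $\bot$. If $w(y)$ fits $y$, at most a $0.03$ fraction of the blocks have label $\bot$. So the block containing $i$ has label $\bot$ with probability at most $0.3$, both in $w(y)$ and in $w(y^i)$.

Fix a block and the bits of $y$ outside it. Let $\pi_a(y)$ be the probability that this block has class $a$ as its label. The support of $\pi_a$ lies in a Hamming ball of radius $0.012N$, so it has size at most $2^{0.1N}$.

By the edge-isoperimetric inequality [16], a subset $Y$ of the hypercube spans at most $\frac12|Y|\log_2|Y|$ edges. Applying this to the level sets of $\pi_a$ gives
$$\mathbb E_{y,i}\min\{\pi_a(y),\pi_a(y^i)\}\le0.1\,\mathbb E_y\pi_a(y),$$
where $i$ is uniform in the block. Sum over $a$. Under any couplings, the two labels are the same class with probability at most $0.1$. So they are different classes with probability at least $1-0.6-0.1=0.3$. ∎

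### A.2 The clustering instance

Express each parity check by at most $2^D$ clauses on its variables. For each variable, add the clause consisting of its two literals. Each literal occurs in $O(1)$ clauses.

Take orthonormal vectors $e_u,f_u$ indexed by the literals $u$ of a block. Define a *hub* $h_u=10e_u$ and a *site* $v_u=10e_u+f_u$ for each literal. For each clause $C$, define $q_C=\sum_{u\in C}v_u$, and put
$$r_C=\sqrt{101(|C|-1)},\qquad r'_C=\sqrt{r_C^2+1}.$$
The point $q_C$ is at distance $r_C$ from the sites of its literals. It is at distance at least $r'_C$ from all other sites and from all hubs.

We choose constants $m_c,\sigma,m_v,\xi,m_h,\epsilon_0$ in this order. The integers $m_c,m_v,m_h$ are sufficiently large, and the other constants are sufficiently small.

By the Johnson–Lindenstrauss lemma [18], the $O(N)$ points of a block embed in dimension $O(\log N)$ with any fixed distortion greater than one. Their distances are bounded, so we can preserve all of them up to an additive error $\xi$.

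Choose an admissible $N=\Theta(\min\{k,2^{c'd}\})$ with $N\le k/3$, where $c'>0$ is small enough that a block fits in $\mathbb R^d$. Let $g=\lfloor k/(3N)\rfloor$, so that $k/6\le T\le k/3$. Place the $g$ blocks far apart, and add $k-3T$ isolated hubs. There are now $k-T$ hubs.

The instance $X_y$ contains $m_h$ copies of each hub, $m_v$ copies of each site, and $m_c$ copies of each clause point. For each variable $i$, it also contains one *marker* at the site of the literal made true by $y_i$. This gives $O(k)$ points. We add copies of one hub to reach exactly $n$.

Given a set $S$ of centers, call a literal *on* if some center is within $\sigma$ of its site. Let $w(S)_i=1$ if the positive literal of variable $i$ is on, and $w(S)_i=0$ otherwise. The Hamming distance between $w(S)$ and $w(S')$ is at most $|S\triangle S'|$.

**Lemma A.3.** *If $S$ is a $(1+\epsilon_0)$-approximation for $X_y$, then $w(S)$ fits $y$.*

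**Proof.** Let $U=m_vT+m_c\sum_Cr_C^\ell$. Open all hubs and the $T$ sites of a codeword nearest to $y$. This costs at most $U+\kappa T+O(\xi m_vT)$. Hence
$$\mathrm{cost}(S)\le U+1.1\kappa T.\tag{9}$$

Since $m_h$ is large, all but $\xi T$ hubs have a center within distance $\xi$. Call a site *occupied* if it has a center within distance $1-3\xi$. These balls around hubs and sites are pairwise disjoint, so at most $(1+\xi)T$ sites are occupied. If $T'$ literals are on, the cost of the sites and (9) give
$$(1-\xi)(1-3\xi)^\ell T+\big((1+\xi)T-T'\big)\sigma^\ell\le\big(1+O(m_c/m_v)\big)T.$$
Thus $T'\ge(1-\sigma)T$. Designate one center for each hub served within $\xi$, and one for each literal that is on. At most $2\sigma T$ centers remain.

We claim that any point $s$ satisfies $|s-q_C|\le r'_C$ for only $O(1)$ clauses. Otherwise, these clauses include $j=3D$ pairwise disjoint clauses of one block. Their points were orthogonal before the embedding. Summing over these $j$ clauses and their unordered pairs gives
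$$\sum_C|s-q_C|^2\ge\frac1j\sum_{\{C,C'\}}|q_C-q_{C'}|^2\ge\Big(1-\frac1j\Big)\sum_C101|C|-O(\xi)>\sum_C(r'_C)^2,$$
which is a contradiction. So the undesignated centers come within $r'_C$ of only $O(\sigma T)$ clause points.

Let $n_1$ count the clauses with no literal on. Let $n_2$ count the markers whose literal is not on. At most $2\sigma T$ sites are occupied without being on. Adding the costs of sites, clauses and markers, we obtain
$$\mathrm{cost}(S)\ge U+\Omega(m_c)\,n_1+n_2-O(\sigma m_c+\xi m_v)\,T .$$
By (9), $n_1=O(T/m_c)$ and $n_2\le1.2\kappa T$.

At most $n_1$ variables have neither literal on. Since $T'\le(1+\xi)T$, at most $n_1+\xi T$ variables have both on. Hence $w(S)$ violates $O(n_1+\xi T)$ checks, and differs from $y$ in at most $n_2+n_1+\xi T$ positions. For large $m_c$, it fits $y$. ∎

**Proof of Theorem 1.2.** By Lemmas A.2 and A.3,
$$\mathbb E_{y,i}\,d_{\rm EM}\big(A(X_y),A(X_{y^i})\big)\ge0.3c_0N .$$
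Deleting the $i$-th marker from $X_y$ and from $X_{y^i}$ gives the same instance. By the triangle inequality and symmetry, deleting a uniform marker from a uniform $X_y$ moves the output by at least $0.15c_0N$ in expectation. There are $T$ markers. Hence on some $X_y$ the average sensitivity is at least $0.15c_0NT/n=\Omega(Nk/n)$. ∎

## B Proof of Lemma 2.3

We use the notation of Section 2.1, and $r$ always ranges over powers of two. We begin with three auxiliary facts.

**Lemma B.1.** *Let $n(x,y)$ be the number of elements of $X$ in the convex hull of $\{x\}\cup B(y,\|x-y\|/20)$. Then $\sum_{y\in X}n(x,y)^{-2}=O(1)$ for every $x$.*

**Proof.** Partition the unit sphere of the norm into $O(1)$ sets of diameter at most $1/20$. Consider the corresponding cones with apex $x$, and assign the copies of $x$ to one of them. If $y$ is the $j$-th nearest element to $x$ in its cone, then $n(x,y)\ge j$. ∎

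**Lemma B.2.** *Every finite $\mathcal O\subset\mathbb R^d$ satisfies $\sum_Q\mathrm{diam}(\mathcal O\cap15Q)/r=O(|\mathcal O|)$, where $r$ is the side of $Q$.*

**Proof.** There is a graph on $\mathcal O$ with $O(|\mathcal O|)$ edges in which any two points are joined by a path of at most twice their Euclidean distance [5]. So $\mathrm{diam}(\mathcal O\cap15Q)$ is at most the total length of the edges that have length $O(r)$ and lie within $O(r)$ of $Q$. An edge of length $v$ is counted by $O(1)$ cubes of each side $r=\Omega(v)$. It therefore contributes $O(\sum_rv/r)=O(1)$. ∎

Call $Q$ *relevant* if $m\ge1$ and $M\le3\tau_0m$. Every cube that is eligible in $X$ or in some $X-x$ is relevant. Let $W^+$ consist of the elements of $13Q$ up to and including the second element of $Q$. If $m=1$, let $W^+=X\cap13Q$. Put $N=|W^+|$. The windows of $Q$ in $X$ and in every $X-x$ are contained in $W^+$.

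**Lemma B.3.** *There is $c=\Omega(1)$ such that the following holds. Let $Q$ be relevant, and specify $j\in\{1,2\}$ distinct elements of $X$. The probability that $N=\nu$ and no specified element comes after the last element of $W^+$ is $O(e^{-c\nu}M^{-j})$.*

**Proof.** If $m\le4$, then $N\le M=O(1)$ and there is nothing to prove. Otherwise, restrict the order to $X\cap13Q$ and the specified elements. The specified elements must be among the first $\nu+2$, which has probability $O(\nu^2M^{-j})$.

Independently, the first $\nu-3$ unspecified elements must include at most one element of $Q$. A constant fraction of the unspecified elements lie in $Q$, so this has probability $O(e^{-\Omega(\nu)})$. ∎

**Proof of Lemma 2.3(a).** Fix an optimal clustering with $j$ centers. Let $o(x)$ be the center of $x$, and let $a(x)=\|x-o(x)\|$. Let $H$ contain the first element of each cluster. It suffices to show that $\mathbb E\sum_{z\notin H}p(z)=O(\sum_xa(x)^\ell)$.

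We first bound the terms $b(z)$. Write $n_r(z)=|X\cap B(z,r)|$. If $r<s(z)\le2r$, then $z$ is first in $B(z,r)$, which has probability $1/n_r(z)$. In that case $b(z)\le(2r)^\ell n_r(z)$. So the scales $r\le4a(z)$ contribute $O(a(z)^\ell)$ in expectation.

Suppose instead that $r>4a(z)$ and $z\notin H$. The first element $w$ of the cluster of $z$ lies outside $B(z,r)$, so $a(w)>r/2$. Moreover, $w$ and $z$ are the first two elements of $\{w\}\cup(X\cap B(z,r))$, in this order. Hence the triple $(w,z,r)$ contributes at most $(2r)^\ell/n_r(z)$ in expectation.

For fixed $w$ and $r$, all such $z$ lie within distance $r$ of each other, so $\sum_z1/n_r(z)\le1$. Summing over $r<2a(w)$ gives $O(a(w)^\ell)$.

We next bound the votes. If $Q$ votes for $z\notin H$, then $s(z)\ge r/N$. If $a(z)\ge r/(2N)$, let $w=z$. Otherwise let $w$ be the first element of the cluster of $z$. In both cases:

- $a(w)\ge r/(2N)$;
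- $w$ does not come after the last element of $W^+$;
- $w$ or $o(w)$ lies in $5Q$.

The votes of $Q$ total at most $NMr^\ell$. By Lemma B.3, the expected amount charged to $w$ is
$$O\Big(\sum_rr^\ell\sum_{\nu\ge r/(2a(w))}\nu e^{-c\nu}\Big)=O(a(w)^\ell).\qquad∎$$

Part (a) implies that, for $t>0$,
$$\mathbb E\sum_z\min\{1,b(z)/t\}=O(\varphi(t)).\tag{10}$$

**Proof of Lemma 2.3(b) and (c).** It suffices to prove (c) for $t>0$, since the case $t=0$ follows by monotone convergence.

A score is a maximum of terms, where an absent vote counts as $0$. By considering the term that attains $\max\{p(z),p^x(z)\}$, we see that $D_t(p(z),p^x(z))$ is at most the sum of $D_t$ over the individual terms. We treat the two kinds of terms separately.

*The terms $b(z)$.* The case $z=x$ contributes at most $1$ to (b). By (10), it contributes $O(\varphi(t))$ to (c).

For $z\ne x$, let $n_z=|X\cap B(z,\|x-z\|)|\ge\max\{2,n(x,z)\}$. The value $b(z)$ can change in two ways.

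1. The radius $s(z)$ changes. Then $x$ and $z$ are the first two elements of $B(z,\|x-z\|)$, which has probability $O(n_z^{-2})$.
2. The radius is unchanged, finite and positive, and $x\in B(z,s(z)/2)$. Then $z$ is first in $B(z,\|x-z\|)$, which has probability $1/n_z$. In this case
$$D_0(b(z),b^x(z))\le\frac2{|X\cap B(z,s(z)/2)|}\le\frac2{n_z}.$$

By Lemma B.1, the total contribution to (b) is $O(1)$.

For (c), fix $z$. Summed over $x$, changes of the second kind contribute at most $2\min\{1,b(z)/t\}$.

At most one $x$ causes a change of the first kind. List the other elements by their distances $v_1\le v_2\le\cdots$ from $z$. Let $I_1$ and $I_2$ be the indices of the first two elements in this list that precede $z$, with value $\infty$ if they do not exist. The function $g(i)=v_i^\ell|X\cap B(z,v_i/2)|$, with $g(\infty)=\infty$, is nondecreasing. We have $b(z)=g(I_1)$ and $b^x(z)\le g(I_2)$. For $0\le i\le n-1$,
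$$\Pr[I_2>i]\le\frac2{i+1}=2\Pr[I_1>i].$$
Hence $\mathbb E\min\{1,g(I_2)/t\}\le2\,\mathbb E\min\{1,b(z)/t\}$. By (10), the total contribution to (c) is $O(\varphi(t))$.

*The votes.* Fix a relevant cube $Q$. A recipient of its vote and the parent of this recipient both lie in $W_Q\cap11Q$. So, when $Q$ is eligible, the ordered window determines the recipients. In particular, only deletions of $x\in13Q$ matter.

Suppose that $x\in13Q\setminus W^+$. Then $m\ge2$, and the window is unchanged. The ratio $M/m$ changes by $O(1/M)$, so eligibility changes with probability $O(1/M)$ over $\tau$. The value of a vote changes by a factor $1+O(1/M)$.

Now let $x\in 13Q$ be arbitrary. Over the two runs, $Q$ has at most $N$ recipients. If it has one, then $W^+\cap11Q$ contains two elements at distance at least $r/N$. One of them, say $y$, satisfies $\|x-y\|\ge r/(2N)$.

Apply Lemma B.3 to $\{x,y\}$ when $x\in W^+$. Otherwise apply it to $\{y\}$, and use the factor $O(1/M)$ obtained above. Since $\sum_{\nu\ge v}\nu e^{-c\nu}=O(v^{-\ell-1})$, the expected sum of $D_t$ over the votes of $Q$ is
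$$O\left(\min\Big\{1,\frac{Mr^\ell}t\Big\}\frac1{M^2}\sum_{y\in X\cap11Q}\Big(\frac{\|x-y\|}r\Big)^{\ell+1}\right).\tag{11}$$
For $t=0$, the minimum is read as $1$.

For (b), note that $13Q$ is convex and contains both $x$ and $B(y,\|x-y\|/20)$. Hence $M\ge n(x,y)$. A fixed pair $(x,y)$ occurs for $O(1)$ cubes of each side $r\ge\|x-y\|/12$. So the sum of (11) over $Q$ is $O(\sum_yn(x,y)^{-2})=O(1)$.

For (c), choose $\mathcal O$ with $|\mathcal O|+\mathrm{cost}(\mathcal O)/t=\varphi(t)$. Let $a(x)$ be the distance from $x$ to $\mathcal O$, and put $\psi_r(x)=\min\{1,a(x)/r\}^{\ell+1}$. For $x,y\in13Q$,
$$\Big(\frac{\|x-y\|}r\Big)^{\ell+1}=O\Big(\psi_r(x)+\psi_r(y)+\frac{\mathrm{diam}(\mathcal O\cap15Q)}r\Big).$$
This is immediate if $a(x)\ge r$ or $a(y)\ge r$. Otherwise the centers of $x$ and $y$ both lie in $15Q$, and it follows from the triangle inequality.

Summing (11) over $x$ and $Q$ therefore gives
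$$O\Big(\frac1t\sum_x\sum_rr^\ell\psi_r(x)+\sum_Q\frac{\mathrm{diam}(\mathcal O\cap15Q)}r\Big).$$
We have $\sum_rr^\ell\psi_r(x)=O(a(x)^\ell)$. By Lemma B.2, the total is $O(\mathrm{cost}(\mathcal O)/t+|\mathcal O|)=O(\varphi(t))$. ∎
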